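\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intdom}{int\,dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}

\title{A short convergence proof for the difference of convex\\ algorithm on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Bergmann, Ferreira, Santos and Souza that cluster points of the Riemannian difference of convex algorithm (DCA) are critical. The proof consists of one inequality, satisfied by both components, and one passage to the limit. It uses neither strong convexity nor any theorem about convex functions. The original statement needs a correction: we show by an example that it can fail on the boundary of the domain of the second component. We prove that its conclusion holds exactly at the cluster points interior to that domain, and so at all cluster points when this component is real-valued. The primal-dual limit relations follow from the same inequality.
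\end{abstract}

\noindent\textbf{Keywords.} DC programming, DCA, critical points, Hadamard manifolds

\smallskip
\noindent\textbf{AMS subject classifications.} 90C26, 90C30, 49Q99

\section{Introduction}

We are concerned with the \emph{DC problem}
\begin{equation}\label{eq:P}
  \argmin_{p\in\M} f(p),\qquad f(p):=g(p)-h(p),
\end{equation}
on a Hadamard manifold $\M$, whose components $g,h\colon\M\to\R\cup\{+\infty\}$ are proper, lower semi-continuous and, in the usual setting, geodesically convex.

The DCA goes back to Pham Dinh and Souad~\cite{PS}. At an iterate $p^{(k)}$ it linearizes $h$ by means of a subgradient $X^{(k)}$, and it takes a minimizer of the resulting upper model of $f$ as $p^{(k+1)}$. For $\M=\R^n$, criticality of the cluster points is classical when both sequences are bounded, see~\cite[Theorem~3]{PL}. On Hadamard manifolds, Souza and Oliveira~\cite{SO} treated~\eqref{eq:P} by a proximal point method, and Bergmann, Ferreira, Santos and Souza~\cite{BFSS} introduced the Riemannian DCA. A variant built on Busemann functions was recently studied in~\cite{FGLNZ}.

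The main result of~\cite{BFSS} is its Theorem~5.3. Under the assumptions (A1)--(A4) recalled in Section~\ref{sec:problem}, it asserts that every cluster point $\bar p$ of $(p^{(k)})$ has the following property:
\begin{equation}\label{eq:C}\tag{C}
  \bar p\in\dom(g),\ \text{ and }(X^{(k)})\text{ has a cluster point }\bar X\in\partial g(\bar p)\cap\partial h(\bar p).
\end{equation}
The proof given there derives a quadratic descent estimate from strong convexity and deduces that $d(p^{(k)},p^{(k+1)})\to0$. It then argues that $\bar p\in\dom(g)$, obtains $\bar X\in\partial h(\bar p)$ from a quoted result on local boundedness and closedness of the subdifferential, and finally obtains $\bar X\in\partial g(\bar p)$ by a limit in the subproblem.

The simplest related proof that we know, and the closest to ours, is the Euclidean one of Le Thi, Huynh and Pham Dinh~\cite[Theorem~3.1(b)]{LHP}. It already avoids strong convexity by comparing function values. However, it assumes that the subgradients are bounded and that $h$ is continuous at $\bar p$, and it treats $g$ and $h$ by two different limit arguments.

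The purpose of this paper is to reduce the whole proof to a single limit. Up to an error that tends to zero, $X^{(k)}$ is a subgradient of both components at the same point $p^{(k)}$. We divide this inequality by $1+\|X^{(k)}\|$ and let $k$ tend to infinity. This yields at once the existence of $\bar X$, the finiteness of $g(\bar p)$ and both inclusions in~\eqref{eq:C}. Step lengths do not appear, and neither a bound on the subgradients nor continuity of $h$ has to be assumed or quoted. Each of the two ingredients is known in $\R^n$. The inequality can be found in El Halabi, Orfanides and Hoheisel~\cite[Theorem~3.1]{EOH}, see also~\cite[Section~4]{AKZ}. The normalization is the familiar one from proofs of the Fritz John multiplier rule, see~\cite{McS}. Our contribution is their combination, which is unaffected by curvature.

The theorem cannot be proved word for word as stated in~\cite{BFSS}, because it has a counterexample, already for $\M=\R$. What we prove, under weaker standing assumptions, is that
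\[
  \text{a cluster point $\bar p$ satisfies \eqref{eq:C} if and only if } \bar p\in\intdom(h).
\]
Thus the proof covers every case in which the original conclusion is true. The condition is automatic if $h$ is real-valued, as it is in all examples and experiments of~\cite{BFSS}.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:problem} and~\ref{sec:dca} state the assumptions and the algorithm. The proofs are in Section~\ref{sec:conv} and the counterexample is in Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\M$ is a finite-dimensional Hadamard manifold with distance $d$ and tangent bundle $T\M$. Each map $\exp_p\colon T_p\M\to\M$ is a diffeomorphism, and $d^2(\cdot,q)$ is smooth with gradient $-2\exp_p^{-1}q$ at $p$, see~\cite{Sakai}. In particular, for fixed $q\in\M$,
\begin{equation}\label{eq:cont}
  (p,X)\mapsto\langle X,\exp_p^{-1}q\rangle\quad\text{is continuous on }T\M.
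\end{equation}
Moreover, tangent vectors of bounded norm whose base points converge have a subsequence that converges in $T\M$. This is the Bolzano--Weierstrass theorem in a chart.

A function $\varphi\colon\M\to\R\cup\{+\infty\}$ is \emph{proper} if $\dom(\varphi):=\{p:\varphi(p)<+\infty\}$ is non-empty. It is \emph{lower semi-continuous} (lsc) if, for each $p\in\M$ and each real $c<\varphi(p)$, we have $\varphi>c$ near $p$.

\begin{definition}
Let $\varphi$ be proper. Its \emph{subdifferential} at $p\in\dom(\varphi)$ is
\[
  \partial\varphi(p):=\{X\in T_p\M:\ \varphi(q)\ge\varphi(p)+\langle X,\exp_p^{-1}q\rangle\text{ for all }q\in\M\},
\]
and $\partial\varphi(p):=\varnothing$ for $p\notin\dom(\varphi)$.
\end{definition}

The next notion, taken from~\cite{SBH}, plays no role in the proof of the main theorem.

\begin{definition}
The \emph{Fenchel conjugate} of a proper function $\varphi$ is
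\[
  \varphi^*(p,X):=\sup_{q\in\M}\{\langle X,\exp_p^{-1}q\rangle-\varphi(q)\},\qquad (p,X)\in T\M.
\]
We write $\partial_2\varphi^*(p,X)$ for the subdifferential at $X$ of the convex function $\varphi^*(p,\cdot)$ on the Euclidean space $T_p\M$.
\end{definition}

Comparing the supremum with its term $q=p$ shows that, for $p\in\dom(\varphi)$,
\begin{equation}\label{eq:FY}
  \varphi^*(p,X)\ge-\varphi(p),\quad\text{with equality if and only if }X\in\partial\varphi(p).
\end{equation}

\section{The DC problem and its dual}\label{sec:problem}

We adopt the convention $(+\infty)-(+\infty)=+\infty$. The dual of~\eqref{eq:P}, as defined in~\cite{BFSS}, is the minimization of $h^*-g^*$ over $T\M$.

\begin{definition}
A point $p$ is \emph{critical} for~\eqref{eq:P} if $\partial g(p)\cap\partial h(p)\neq\varnothing$. A pair $(p,X)$ is \emph{critical} for the dual problem if $\partial_2g^*(p,X)\cap\partial_2h^*(p,X)\ne\varnothing$.
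\end{definition}

Our standing assumptions are the following:
\begin{itemize}
  \item[(A1$'$)] $g$ and $h$ are proper and lsc;
  \item[(A2)] $f_{\inf}:=\inf_{\M}f>-\infty$;
  \item[(A3)] $\dom(g)\subseteq\intdom(h)$.
\end{itemize}

\begin{remark}
Conditions (A2) and (A3) are those of~\cite{BFSS}. Condition (A1) of that paper adds to (A1$'$) that $g$ and $h$ are $\sigma$-strongly convex along unit-speed geodesics for some $\sigma>0$. Its condition (A4) requires $\partial_2g^*(p,X)\neq\varnothing$ whenever $g^*(p,X)<+\infty$. We use neither requirement.
\end{remark}

\section{DCA on Hadamard manifolds}\label{sec:dca}

We study the form of the method for which \cite[Theorem~5.3]{BFSS} is stated.

\begin{algo}[{\cite[Algorithm~2]{BFSS}}]\label{alg}
Start from $p^{(0)}\in\dom(g)$. For $k=0,1,\dots$, select
\begin{equation}\label{eq:step}
  X^{(k)}\in\partial h(p^{(k)}),\qquad
  p^{(k+1)}\in\argmin_{q\in\M}\bigl(g(q)-\langle X^{(k)},\exp^{-1}_{p^{(k)}}q\rangle\bigr).
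\end{equation}
\end{algo}

In~\cite{BFSS} the method stops when $p^{(k+1)}=p^{(k)}$. We continue such a run by repeating the pair $(p^{(k)},X^{(k)})$, which is consistent with~\eqref{eq:step}. The function minimized in~\eqref{eq:step} is finite exactly on $\dom(g)$. Hence all iterates lie in $\dom(g)$, and by (A3) both components are finite at them.

Convexity is the usual way to guarantee that the selections in~\eqref{eq:step} can be made. The convergence theorem is a statement about given sequences satisfying~\eqref{eq:step}, and for it convexity is not needed.

\section{Convergence analysis of DCA}\label{sec:conv}

In this section, $(p^{(k)})$ and $(X^{(k)})$ are generated by Algorithm~\ref{alg} under (A1$'$), (A2) and (A3). We first establish the inequality shared by the two components.

\begin{proposition}\label{prop:ineq}
The numbers $\varepsilon_k:=f(p^{(k)})-f(p^{(k+1)})$ are non-negative and tend to zero. For $\varphi\in\{g,h\}$, all $k$ and all $q\in\M$,
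\begin{equation}\label{eq:key}
  \langle X^{(k)},\exp^{-1}_{p^{(k)}}q\rangle\le\varphi(q)-\varphi(p^{(k)})+\varepsilon_k.
\end{equation}
\end{proposition}

\begin{proof}
Put $h_k(q):=h(p^{(k)})+\langle X^{(k)},\exp^{-1}_{p^{(k)}}q\rangle$. By~\eqref{eq:step}, $h_k\le h$ and $p^{(k+1)}$ minimizes $g-h_k$. Therefore
\begin{equation}\label{eq:chain}
  f(p^{(k+1)})\le g(p^{(k+1)})-h_k(p^{(k+1)})\le g(q)-h_k(q)\qquad\text{for all }q\in\M.
\end{equation}
The choice $q=p^{(k)}$ gives $\varepsilon_k\ge0$. So $(f(p^{(k)}))$ converges by (A2), and $\varepsilon_k\to0$. Substituting $f(p^{(k+1)})=g(p^{(k)})-h(p^{(k)})-\varepsilon_k$ in~\eqref{eq:chain} gives~\eqref{eq:key} for $g$. For $h$, it follows from $h_k\le h$ and $\varepsilon_k\ge0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\bar p$ be a cluster point of $(p^{(k)})$. If $\bar p\in\intdom(h)$, then $\bar p\in\dom(g)$ and a subsequence of $(p^{(k)},X^{(k)})$ converges to a pair $(\bar p,\bar X)$ with
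\[
  \bar X\in\partial g(\bar p)\cap\partial h(\bar p).
\]
In particular, $\bar p$ is critical. If $\bar p\notin\intdom(h)$, then $\bar p\notin\dom(g)$ and $\bar p$ is not critical.
\end{theorem}

\begin{proof}
The last assertion is immediate from (A3), so let $\bar p\in\intdom(h)$. Put $\lambda_k:=1/(1+\|X^{(k)}\|)$. Since $\lambda_k+\|\lambda_kX^{(k)}\|=1$, there is a subsequence along which
\[
  p^{(k)}\to\bar p,\qquad \lambda_k\to\lambda\ge0,\qquad \lambda_kX^{(k)}\to V\in T_{\bar p}\M,\qquad\text{with }\lambda+\|V\|=1.
\]
Let $\varphi\in\{g,h\}$, let $q\in\dom(\varphi)$ and let $c<\varphi(\bar p)$ be real. As $\varphi$ is lsc, we may replace $\varphi(p^{(k)})$ by $c$ in~\eqref{eq:key} for all large $k$ in the subsequence. Multiplying by $\lambda_k$ and passing to the limit with~\eqref{eq:cont}, we get
\begin{equation}\label{eq:limit}
  \langle V,\exp^{-1}_{\bar p}q\rangle\le\lambda\,(\varphi(q)-c).
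\end{equation}
For small $t>0$ the point $q=\exp_{\bar p}(tV)$ lies in $\dom(h)$. If $\lambda=0$, then $\|V\|=1$, and~\eqref{eq:limit} with this $q$ and $\varphi=h$ reads $t\le0$, which is false. Hence $\lambda>0$, and $X^{(k)}\to\bar X:=V/\lambda$ along the subsequence. Dividing~\eqref{eq:limit} by $\lambda$ and taking the supremum over $c$ gives
\[
  \varphi(\bar p)+\langle\bar X,\exp^{-1}_{\bar p}q\rangle\le\varphi(q)\qquad\text{for all }q\in\dom(\varphi).
\]
Since $\dom(\varphi)\neq\varnothing$, this says that $\varphi(\bar p)$ is finite and $\bar X\in\partial\varphi(\bar p)$, both for $\varphi=g$ and for $\varphi=h$.
\end{proof}

The proof of the main result is now complete. We next list situations in which the statement of~\cite{BFSS} holds without any change.

\begin{corollary}\label{cor:all}
Suppose that $h$ is real-valued, or that $\dom(g)$ is closed, or that $f$ is lsc. Then every cluster point of $(p^{(k)})$ satisfies~\eqref{eq:C} and is critical.
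\end{corollary}

\begin{proof}
Let $\bar p$ be a cluster point. In the first case, $\intdom(h)=\M$. In the second, $\bar p\in\dom(g)$ because all iterates lie in $\dom(g)$. In the third, $f(\bar p)\le f(p^{(0)})<+\infty$, so again $\bar p\in\dom(g)$. By (A3), $\bar p\in\intdom(h)$ in all cases, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{thm:main}, the condition $\bar p\in\intdom(h)$ serves only to exclude $\lambda=0$. Hence~\eqref{eq:C} also holds whenever $(X^{(k)})$ is bounded along a subsequence with $p^{(k)}\to\bar p$.
\end{remark}

We close the section with the primal-dual relations of \cite[Theorem~5.5]{BFSS}. They are phrased there for a form of the method that uses $\partial_2g^*$, which \cite[Proposition~4.5]{BFSS} identifies with Algorithm~\ref{alg}. We do not rely on that identification, and our statement concerns Algorithm~\ref{alg}.

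\begin{theorem}\label{thm:pd}
Put $\psi:=h^*-g^*$ and $\bar f:=\lim_k f(p^{(k)})\ge f_{\inf}$.
\begin{itemize}
  \item[i)] $f(p^{(k+1)})\le\psi(p^{(k)},X^{(k)})\le f(p^{(k)})$ for all $k$. Consequently, $\psi(p^{(k)},X^{(k)})\to\bar f$.
  \item[ii)] $\varphi(p^{(k)})+\varphi^*(p^{(k)},X^{(k)})\to0$ for $\varphi\in\{g,h\}$.
  \item[iii)] Let $(\bar p,\bar X)$ be as in Theorem~\ref{thm:main}. Then $\varphi(\bar p)+\varphi^*(\bar p,\bar X)=0$ and $0\in\partial_2\varphi^*(\bar p,\bar X)$ for $\varphi\in\{g,h\}$, so $(\bar p,\bar X)$ is critical for the dual problem. Moreover, $f(\bar p)=\psi(\bar p,\bar X)=\bar f$.
\end{itemize}
\end{theorem}

\begin{proof}
i) We have $h^*(p^{(k)},X^{(k)})=-h(p^{(k)})$ by~\eqref{eq:FY}, and the supremum defining $g^*(p^{(k)},X^{(k)})$ is attained at $p^{(k+1)}$. Thus $\psi(p^{(k)},X^{(k)})$ is the middle term of~\eqref{eq:chain}, and we take $q=p^{(k)}$ there.

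ii) By~\eqref{eq:FY} and~\eqref{eq:key}, the quantity in question lies in $[0,\varepsilon_k]$.

iii) By~\eqref{eq:FY}, $\varphi^*(\bar p,\bar X)=-\varphi(\bar p)\le\varphi^*(\bar p,Z)$ for all $Z\in T_{\bar p}\M$. This proves all claims except $f(\bar p)=\bar f$. Taking $q=\bar p$ in~\eqref{eq:key} gives $\limsup\varphi(p^{(k)})\le\varphi(\bar p)$ along the subsequence of Theorem~\ref{thm:main}. Since $\varphi$ is lsc, $\varphi(p^{(k)})\to\varphi(\bar p)$ along it, for both components. Subtracting, we obtain $\bar f=f(\bar p)$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that the second alternative of Theorem~\ref{thm:main} does occur under (A1)--(A4). Niu~\cite[Remark~1]{Niu} has given a similar DCA sequence, which tends to a non-critical boundary point. His components do not satisfy (A3).

\begin{example}\label{ex:counter}
Let $\M=\R$, let $g(p)=h(p)=+\infty$ for $p\le0$, and let
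\[
  h(p)=\tfrac12p^2-\log p,\qquad g(p)=h(p)+p\qquad\text{for }p>0.
\]
Both functions are lsc and $1$-strongly convex, so (A1) holds. We have $f(p)=p$ for $p>0$ and $f(p)=+\infty$ otherwise, which gives (A2). Both domains equal the open set $(0,+\infty)$, which gives (A3). Since $g(q)\ge q^2/2$, each convex function $g^*(p,\cdot)$ is finite on $\R$ and hence subdifferentiable everywhere, which gives (A4).

The derivative $h'(p)=p-1/p$ is an increasing bijection from $(0,+\infty)$ onto $\R$. The step~\eqref{eq:step} therefore has a unique solution, given by $X^{(k)}=h'(p^{(k)})$ and $h'(p^{(k+1)})+1=X^{(k)}$. Starting from $p^{(0)}=1$, we obtain
\[
  X^{(k)}=-k,\qquad p^{(k)}=\frac{2}{k+\sqrt{k^2+4}}\longrightarrow0.
\]
The limit $\bar p=0$ lies outside $\dom(g)$ and is not critical, and $(X^{(k)})$ has no cluster point. So Theorem~5.3 of~\cite{BFSS} fails as stated, and so does item~iii) of its Theorem~5.5.

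The step that breaks down there is the bound $f(p^{(0)})\ge g(\bar p)-\limsup_kh(p^{(k)})$, from which $\bar p\in\dom(g)$ is deduced. It is not valid when both terms on the right are infinite, and here it would read $1\ge+\infty$.
\end{example}

The second example shows what is gained by dropping strong convexity.

\begin{example}
The experiment in \cite[Section~7.1]{BFSS} uses $g(p)=(\log\det p)^4$ and $h(p)=(\log\det p)^2$ on the symmetric positive definite $n\times n$ matrices, $n\ge2$, with the affine-invariant metric. Both components vanish along the geodesic $t\mapsto\operatorname{diag}(e^t,e^{-t},1,\dots,1)$, so (A1) fails. They are, however, real-valued and continuous, and $f\ge-\frac14$. By Corollary~\ref{cor:all}, every cluster point of Algorithm~\ref{alg} is critical for this decomposition as well.
\end{example}

\section{Conclusion}\label{sec:concl}

We derived the criticality of cluster points of the Riemannian DCA from the single inequality~\eqref{eq:key} and one normalized limit. The only regularity required of the components is lower semi-continuity. The conclusion of \cite[Theorem~5.3]{BFSS} holds precisely at the cluster points in $\intdom(h)$, and Example~\ref{ex:counter} shows that this restriction cannot be removed.

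\end{document}
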